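\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[plain]{algorithm}
\usepackage{algpseudocode}
\usepackage[square,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Deterministic, Strategyproof, and Approximately Proportional Cake Cutting with Disposal, for Rational Piecewise Constant Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
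We ask whether a deterministic and strategyproof cake cutting mechanism can promise every agent a share that does not shrink as the valuations become more complicated. This is known to be impossible for non-wasteful mechanisms, for contiguous allocations, and for two agents when the share is close to one half. We show that it is possible when the mechanism may leave cake unallocated and the valuations are piecewise constant with rational breakpoints and values (the rationals can be replaced by any countable subfield of the reals). For every $n \ge 2$ we give a deterministic and strategyproof direct-revelation mechanism in which each agent receives a finite union of intervals worth at least $\delta_n = \Omega(n^{-23})$ to her, whatever the number of breakpoints. In particular, for two agents in this setting, strategyproofness is compatible with a constant-factor approximation to proportionality. The constant we obtain is very small.
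\end{abstract}

\section{Introduction}

Suppose that $n$ agents have to share a divisible resource whose parts they value differently, and that only each agent knows her own valuation. In cake cutting the resource is the interval $[0,1]$, and the most basic fairness requirement is proportionality: everyone should get a piece that she values at $\frac1n$ or more. Since the valuations have to be elicited, we would also like the mechanism to be strategyproof, so that no agent ever gains by lying.

\citet{chen13} gave a deterministic mechanism with both properties for piecewise uniform valuations, and asked about piecewise constant valuations. For this class as a whole, the answers so far have been negative. \citet{ml17} showed that a deterministic and strategyproof mechanism cannot guarantee \emph{any} fixed positive share if it is non-wasteful, or if it makes contiguous allocations. \citet{bst23} removed such side conditions, and even allowed cake to be discarded. They showed that with two agents no such mechanism guarantees a share of $\frac12$, or a share sufficiently close to $\frac12$.

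These results leave a basic question open. The first two exclude every positive guarantee, but only for restricted mechanisms. The third applies to all mechanisms, but excludes only large guarantees. Does strategyproofness on its own force some agent's share to be arbitrarily small? One might expect so, because of a manipulation that drives all three proofs. If an agent can obtain a piece $A$ by some report, then an agent who cares only about $A$ has to be given all of $A$. The others can respond by concentrating their own valuations, and there is no end to this process.

In this paper we show that the answer is nevertheless no, for mechanisms that may discard cake and valuations that are given by rational numbers. Our contributions are the following.
\begin{enumerate}[label={\alph*})]
\item In Section~\ref{sec:mech} we describe a mechanism that establishes our main result (Theorem~\ref{thm:main}).
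\begin{quote}
\textit{For any $n \ge 2$, there is a deterministic and strategyproof mechanism with disposal, for $n$ agents with rational piecewise constant valuations, that gives every agent a value of at least $\delta_n = \Omega(n^{-23})$.}
\end{quote}
No bound is assumed on the number of breakpoints, on the distance between them, or on the ratios between values, and the agents may value parts of the cake at zero.
\item The mechanism offers each agent a menu that depends only on the reports of the others, and gives her a favourite piece from it. The work lies in showing that the favourite pieces can be chosen to be disjoint. In Section~\ref{sec:margin} we show, using competitive equilibrium prices, that two agents can collide only where one of them has very little use for her budget. In Section~\ref{sec:sale} we show how to pay the other agents to stay out of those places, while keeping the total payment bounded.
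\end{enumerate}

\subsection{Related Work}

Work on incentives in cake cutting uses one of two input models. In the direct-revelation model, which is ours, the agents submit their whole valuations. In the Robertson-Webb model they answer queries.

In the direct-revelation model, the closest papers are those of \citet{ml17} and \citet{bst23}. \citeauthor{ml17} prove the two impossibility results mentioned above, and ask whether the second one survives when the pieces need not be contiguous. They require all cake that somebody values to be allocated. \citeauthor{bst23} do not require this, and they leave open whether some positive approximation to proportionality is achievable. Our theorem answers this question for rational valuations. It does not address mechanisms that must allocate everything. Further impossibility results under side conditions are due to \citet{aziz14}, \citet{bei17}, and \citet{bhs20}.

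The positive results in this model give up something else. \citet{chen13} restrict the valuations to be piecewise uniform, and \citet{bst23} restrict them to be monotone. \citet{mossel10} and \citet{chen13} use randomization and obtain truthfulness in expectation. \citet{btwy23} keep determinism but allow a bounded gain from lying. We know of no earlier deterministic and exactly strategyproof mechanism for all rational piecewise constant valuations whose guarantee depends only on $n$, even for $n=2$.

In the Robertson-Webb model, \citet{kurokawa13} rule out bounded protocols that are strategyproof and envy-free. \citet{branzei15} show that a deterministic and strategyproof protocol leaves some agent with nothing.

Finally, our use of discarded resources in place of money follows the partial allocation mechanism of \citet{cole13} for predefined divisible goods. That mechanism is not strategyproof for a cake, because an agent may care about exactly which part is discarded \citep{btwy23}. We also use two standard techniques: a gross-substitutes comparison of market equilibria (Lemma~\ref{lem:market}), and a stopping-time argument in the style of Calder\'on and Zygmund (Proposition~\ref{prop:two}).

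\section{Preliminaries} \label{sec:prelim}

The cake is the unit interval, and a piece is a finite union of intervals, which we take to be half-open. Each agent $j \in [n]$ has a valuation $v_j \ge 0$ with $\int_0^1 v_j = 1$. Her value for a piece $X$ is $V_j(X) = \int_X v_j$.

\subsection{Input model}

Throughout, $\F$ is a fixed countable subfield of $\mathbb{R}$. The main case is $\F = \mathbb{Q}$, and the real algebraic numbers and the computable reals are other examples. A piecewise constant valuation is \emph{over $\F$} if its breakpoints and values lie in $\F$. True and reported valuations are all of this kind. The pieces we output have endpoints in $\F$, so an agent can always tailor her report to any piece that the mechanism might produce.

\subsection{Properties of mechanisms}

A mechanism \emph{with disposal} maps each profile $(v_1,\dots,v_n)$ to disjoint pieces $\mathcal{M}_j(v_j,v_{-j})$, $j \in [n]$. The pieces need not cover the cake, and what is left over may be valuable to the agents.

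\begin{definition}
A mechanism is \emph{strategyproof} if $V_j(\mathcal{M}_j(v_j,v_{-j})) \ge V_j(\mathcal{M}_j(v_j',v_{-j}))$ for all $j$, $v_j$, $v_j'$ and $v_{-j}$. It \emph{guarantees} $\delta$ if $V_j(\mathcal{M}_j(v_j,v_{-j})) \ge \delta$ for all $j$ and all profiles.
\end{definition}

A guarantee of $\delta$ is what \citet{ml17} call $(\frac1n-\delta)$-proportionality, and what \citet{bst23} call $n\delta$-approximate proportionality.

\subsection{Market prices} \label{sec:prices}

We use the following result of \citet{eg59}. Consider finitely many divisible goods and a set $B$ of buyers, each with one unit of money and a non-zero linear valuation $v_j$. Then there is a unique equilibrium price function $P$. It has the form $P = \max_{j \in B} \lambda_j v_j$ with all $\lambda_j>0$. Moreover, the goods with a positive price can be sold completely, in such a way that each buyer $j$ spends exactly one unit, and only on goods where $\lambda_j v_j = P$. If $B$ is empty we put $P=0$.

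If the valuations and the supplies are in $\F$, then so are the prices. Indeed, join $j$ to the goods with $\lambda_j v_j = P>0$. Within a connected component the valuations fix the ratios between the prices, and the total price is the number of buyers.

\section{The mechanism} \label{sec:mech}

\begin{theorem} \label{thm:main}
For any $n \ge 2$ there is a number $\delta_n>0$, with $\delta_n = \Omega(n^{-23})$, such that the following holds for any countable subfield $\F$ of $\mathbb{R}$. There is a deterministic and strategyproof mechanism with disposal, for $n$ agents with piecewise constant valuations over $\F$, that guarantees $\delta_n$. Its pieces are finite unions of intervals with endpoints in $\F$.
\end{theorem}

Before we prove this, here is the idea. We organize the cake into a fixed hierarchy of \emph{fibers}, and let each agent pass a budget down the hierarchy and spend it in the smallest fibers. Only the agent with the most complicated valuation, the \emph{leader}, can be tailored to the fine structure of her menu. The others are content with thin slices, so they only have to be kept away from her.

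The leader is harmless wherever she has a good alternative use for her budget. We provide one by letting her trade it for access to further fibers. If her valuation makes those fibers worthless, then her valuation is uneven, and the menus of the others use this to reward them for leaving. The rewards have to be bounded, so they do not remove every collision. However, a collision that survives one level of the hierarchy forces the marginal value of the leader's budget to be far smaller at the next level, and none survives to the top.

We use the following constants, for $i \ge 2$:
\begin{gather*}
L = 40n, \qquad \Gamma = 32L, \qquad c = \frac{2}{L\Gamma} = \frac{1}{20n\Gamma}, \qquad \theta_i = 2^{-i-3}, \qquad N_i = \frac{L}{\theta_i^2}, \\
\eta_i = \frac{\theta_i}{10N_i^2}, \qquad C_i = \frac{2nL}{c\,\theta_i\eta_i}, \qquad \gamma = \frac{1}{2^{23} n L^2 C_3^3}, \qquad \delta_n = c\gamma .
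\end{gather*}
Note that $C_{i+1} = 64C_i$, that $C_i \ge 2^{18}$, that $1/\gamma$ is an integer, and that $\prod_{i \ge 2}(1-3\theta_i)^{-2} < 2$. Since $C_3 = \Theta(n^6)$, we have $\delta_n = \Theta(n^{-23})$.

\subsection{A product model for the cake}

Let $\Omega$ be the product of copies of $[0,1)$ with coordinates $\xi_{i,l}$, where $i \ge 1$ is the \emph{row} and $l \ge 1$ is the \emph{column}. We give it the product measure. A \emph{box} restricts finitely many coordinates to half-open intervals with endpoints in $\F$. A \emph{simple} set is a finite union of boxes, and a simple function is a finite $\F$-linear combination of indicators of boxes.

\begin{lemma} \label{lem:iso}
There is a measure-preserving Boolean isomorphism between the pieces with endpoints in $\F$ and the simple subsets of $\Omega$.
\end{lemma}

\begin{proof}
Both algebras are countable, take their measures in $\F$, and have no non-empty null set. In both, a set can be split into two parts with any prescribed non-negative measures in $\F$ that have the right sum. So a measure-preserving bijection between two finite partitions can be refined to account for any further set from either algebra. Do this for all the sets, alternating between the two algebras.
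\end{proof}

We fix such an isomorphism once and for all. From now on the cake is $\Omega$, and pieces and valuations are simple. A function is \emph{$k$-flat} if it does not depend on any column $l \ge k$. The \emph{depth} of a valuation is the least $k \ge 2$ for which it is $k$-flat.

An \emph{$i$-fiber} is obtained by fixing all the coordinates in rows $i+1, i+2, \dots$. The \emph{children} of an $i$-fiber $\Phi$ are the $(i-1)$-fibers in it, or its points if $i=1$. They are indexed by row $i$, and so they form a probability space. A \emph{$k$-cell} of $\Phi$ consists of the children that share given values of $\xi_{i,1},\dots,\xi_{i,k-1}$. When a fiber is under discussion, $\E$ and $\Prb$ refer to a random child, and $\E_k$ and $\Prb_k$ are conditioned on its $k$-cell (so $\E_1=\E$). We write $v(\Phi)$ for the mean of $v$ on $\Phi$, and we regard $v$ as the function $\varphi \mapsto v(\varphi)$ on the children.

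All our functions are simple. Hence every point or child lies in a box on which all the data are constant. When we make a change ``near'' it, we make the same change throughout such a box.

\subsection{The menus}

Fix an agent $j$. Her \emph{rival} is the other agent of greatest depth, with ties going to the smallest index. Let $\kappa=\kappa_j$ be the rival's depth. Agent $j$'s menu is built from the following data, none of which depends on $v_j$.

\begin{itemize}
\item \emph{Prices.} On each $1$-fiber $\varphi$, let $P=P_j$ be the equilibrium price when $\varphi$ is sold to the agents $j' \ne j$ with $v_{j'}(\varphi)>0$. It is constant on $\kappa$-cells, and $\E P \le n$.
\item \emph{Weights.} For a child $\varphi$ of an $i$-fiber $\Phi$, $i \ge 2$, let $\omega(\varphi) = \frac1n \sum v_{j'}(\varphi)/v_{j'}(\Phi)$, where the sum is over $j' \ne j$ with $v_{j'}(\Phi)>0$. It is constant on $\kappa$-cells, and $\E\omega \le 1$.
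\item \emph{Gates.} Let $\beta_2=\gamma$ and $m_2=1$, and for $i \ge 3$ let $\beta_i = 1-3\theta_i$ and $m_i=\gamma$. A gate at level $i$ is a set $G_i = \{\xi_{i,\kappa} \in I\}$, where $I$ is an arc of length $\beta_i$ on the circle $[0,1)$. The arc starts at a multiple of $\gamma$ if $i=2$, and at a multiple of $\theta_i$ otherwise. The average of $\one_{G_i}/\beta_i$ over these finitely many gates is $1$.
\item \emph{Sale operators.} On each $i$-fiber, $2 \le i \le \kappa$, there is an operator
\[ \Pi f = \sum_t a_t\, \E_{l_t}[a_t' f], \qquad \text{with} \quad \Pi 1 \le \theta_i . \]
The sum is finite, $l_t \le \kappa$, and $a_t, a_t' \ge 0$ are $\kappa$-flat simple functions of the child. We call any such operator a sale operator. Its adjoint is $\Pi^* w = \sum_t a_t'\,\E_{l_t}[a_t w]$. The ones we use are determined by the rival's valuation. They are constructed in Section~\ref{sec:sale}, and until then only their form matters.
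\end{itemize}

\begin{definition}[Plans] \label{def:plan}
A \emph{plan with budget $u$ on a $1$-fiber} consists of a simple function $s$ with values in $[0,1]$ and a number $x \in \F$ such that
\begin{equation} \label{eq:one}
\E_\kappa s \le x, \qquad 10\,\E[sP] \le x, \qquad \Gamma\,\bigl(x + 10\,\E[sP]\bigr) \le u .
\end{equation}
For $2 \le i \le \kappa$, a \emph{plan with budget $u$ and gates $(G_2,\dots,G_i)$ on an $i$-fiber} consists of simple functions $b,f \ge 0$ of the child, a simple set $O$ of children that is disjoint from $G_i$, and a plan with budget $b(\varphi)$ on each child $\varphi$. The children in $O$ may use any gates, and the others use $(G_2,\dots,G_{i-1})$. We require
\begin{equation} \label{eq:budget}
b+f \;\le\; \frac{\one_{G_i}}{\beta_i}\Bigl(u + \theta_i\E[\omega f] + \Pi f\Bigr) + m_i \one_O
\end{equation}
and
\begin{equation} \label{eq:open}
\begin{cases}
\Prb_\kappa(O) \le \theta_2\,\E_\kappa f & \text{if } i=2,\\
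O \text{ depends only on } \xi_{i,\kappa}, \text{ and } \gamma\,\Prb(O) \le \theta_i\,\E[\omega f] & \text{if } i \ge 3.
\end{cases}
\end{equation}
A \emph{global plan} is a choice of gates, together with a plan with budget $\gamma$ and these gates on every $\kappa$-fiber. At each level, the plan used on a fiber must be constant on the boxes of some finite partition.
\end{definition}

Informally, $b(\varphi)$ is spent in $\varphi$ and $f(\varphi)$ is handed back. What is handed back earns two rebates in \eqref{eq:budget}. By \eqref{eq:open}, it also earns the right to \emph{open} some children outside the gate.

The functions $s$ on the $1$-fibers together form a simple function, which we call the \emph{fill} of the plan. The \emph{value} of the plan is the mean of $s v_j$. Agent $j$'s \emph{menu} consists of the simple sets whose indicator is the fill of a global plan.

\begin{lemma} \label{lem:budget}
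A plan with budget $u$ on an $i$-fiber, $i \ge 2$, has $\E_\kappa[b+f] \le u/(1-3\theta_i)$. In particular, a plan with budget $0$ has fill $0$. In a global plan, every $1$-fiber has budget at most $2$, every $2$-fiber has $\Prb_\kappa(G_2 \cup O) \le 2\gamma$, and every $i$-fiber with $i \ge 3$ has $\Prb(G_i \cup O) \le 1-\theta_i$. These bounds hold even without the requirement $s \le 1$.
\end{lemma}

\begin{proof}
Let $F$ be the maximum of $\E_\kappa[b+f]$. Since $\omega$ and the coefficients of $\Pi$ are $\kappa$-flat, each of $\theta_i\E[\omega f]$, $\Pi f$ and $m_i\Prb_\kappa(O)$ is at most $\theta_i F$. So \eqref{eq:budget} gives $F \le u+3\theta_i F$, which is the first claim.

It follows that $b \le u/(\beta_i(1-3\theta_i))$ on $G_i$. Also $b \le m_i$ on $O$, and $b=0$ elsewhere. By downward induction, in a global plan each $i$-fiber with $i \ge 2$ has budget at most $\gamma\prod_{l>i}(1-3\theta_l)^{-2}$. Hence $F \le 2\gamma$ on all of them, and the $1$-fibers have budget at most $2$. The bounds on $G_i \cup O$ follow from $m_i\Prb_\kappa(O) \le 2\gamma\theta_i$.
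\end{proof}

\begin{lemma} \label{lem:base}
Take a plan with budget $u$ on an $i$-fiber $\Phi$, and let $d \ge 0$. Adding $cd\prod_{l=2}^{i}(\one_{G_l}/\beta_l)$ to its fill gives the fill of a plan with budget $u+d$ and the same gates, provided the result is at most $1$. The added value is $cd\,v_j(\Phi)$ on average over the gates. If $v_j$ is $\kappa$-flat, it is $cd\,v_j(\Phi)$ for all gates.
\end{lemma}

\begin{proof}
For $i=1$, add $cd$ to $s$ and $d/(2\Gamma)$ to $x$. Since $10\,cd\,\E P \le d/(2\Gamma)$, this preserves \eqref{eq:one}. For $i \ge 2$, add $d\one_{G_i}/\beta_i$ to $b$ and use induction. The statements on the value follow from the definition of the gates.
\end{proof}

In particular, start from the empty plan on an $i$-fiber $\Phi$ with $i \ge 2$, and take $d=\gamma$. The fill is then at most $2c \le 1$. So for some gates there is a plan with budget $\gamma$ and value at least $c\gamma\,v_j(\Phi)$.

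\begin{lemma} \label{lem:lp}
For any fiber $\Phi$, any gates, and any budget $0 \le u \in \F$, there is a plan of maximum value. This value $U_\Phi(u)$ is a non-decreasing, concave, piecewise linear function of $u$, with finitely many pieces and coefficients in $\F$.
\end{lemma}

\begin{proof}
We show, by induction on the level $i$, that $U_\Phi(u)$ is the optimum of a feasible and bounded linear program over $\F$ in which $u$ appears linearly on the right-hand side. Take a finite product partition (a grid) of row $i$ on whose boxes all the data are constant. Averaging over the boxes of the grid commutes with each $\E_l$, and hence with $\Pi$.

For $i=1$, averaging $s$ preserves \eqref{eq:one} and the value. This gives the program.

For $i \ge 2$, record for each box the averages $\bar b$, $\bar f$, $\bar o$, $\bar y$ of $b$, $f$, $\one_O$ and the value of the child's plan. They satisfy the following linear constraints.
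\begin{itemize}
\item In a box inside $G_i$, we have $\bar o=0$, the averaged form of \eqref{eq:budget}, and $\bar y \le U_\varphi(\bar b)$ by concavity.
\item In any other box, we have $0 \le \bar o \le 1$ and $(\bar f,\bar y) \in \bar o K$. Here the polygon $K$ is the convex hull, over all gates for the child, of the points $(f,y)$ with $0 \le f \le m_i$ and $0 \le y \le U_\varphi(m_i-f)$.
\item The averaged form of \eqref{eq:open} holds. If $i \ge 3$, then $\bar o$ depends only on the $\xi_{i,\kappa}$-side of the box.
\end{itemize}
Conversely, take a non-negative solution over $\F$. On the boxes inside $G_i$, use $b=\bar b$, $f=\bar f$, and optimal plans. Cut each other box along $\xi_{i,\kappa}$, open its initial $\bar o$-fraction, and divide that part among the vertices of $K$ so as to obtain the average $(\bar f,\bar y)$. Then $\E_\kappa f = \E_\kappa \bar f$ and $\Prb_\kappa(O) = \E_\kappa \bar o$, so \eqref{eq:budget} and \eqref{eq:open} hold. The value is at least $\E\bar y$.
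\end{proof}

\subsection{Choosing from the menus}

By Lemma~\ref{lem:lp}, every agent has an optimal global plan. It is optimal on every fiber, for the budget and gates used there, since otherwise it could be improved near that fiber.

The \emph{leader} is the agent of greatest depth, with ties going to the smallest index. She is the rival of everyone else. We break ties between optimal plans as follows, and call the resulting plans \emph{tidy}.
\begin{itemize}
\item On each $1$-fiber, the leader uses an optimal plan that minimizes $\E[(s-\frac12)^+]$. Such a plan exists, again by averaging over a grid and linear programming.
\item Any other agent $j$ has a $\kappa_j$-flat valuation. On each $1$-fiber she replaces $s$ by $\E_{\kappa_j} s$, and then sets it to $0$ wherever $v_j=0$. This preserves \eqref{eq:one} and the value. By Lemma~\ref{lem:budget}, her fill is now at most $2/\Gamma$.
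\end{itemize}

The rest of the paper is devoted to the following statement.

\begin{proposition} \label{prop:fit}
With the sale operators of Section~\ref{sec:sale}, the fills $s_1,\dots,s_n$ of tidy optimal global plans satisfy $s_1+\dots+s_n \le 1$ everywhere.
\end{proposition}

\begin{algorithm}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\begin{algorithmic}[1]
\For{each agent $j$}
\State Build her prices, weights and sale operators from $v_{-j}$.
\State Select, by a fixed rule, a tidy optimal global plan for $v_j$. Let $s_j$ be its fill.
\EndFor
\State Let $l \ge 2$ be least such that all the $v_j$ and all the $s_j$ are $l$-flat.
\State Give agent $j$ the set $A_j=\{s_1+\dots+s_{j-1} \le \xi_{1,l} < s_1+\dots+s_j\}$. Discard the rest.
\end{algorithmic}
\end{minipage}}
\caption{The mechanism.}
\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Proposition~\ref{prop:fit}]
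Consider Algorithm~\ref{alg}. The sets $A_j$ are simple and disjoint, so by Lemma~\ref{lem:iso} they correspond to disjoint pieces with endpoints in $\F$. By Proposition~\ref{prop:fit}, averaging $\one_{A_j}$ over $\xi_{1,l}$ gives $s_j$. Hence replacing $s_j$ by $\one_{A_j}$ affects neither \eqref{eq:one} nor the value. So $A_j$ belongs to agent $j$'s menu, and no set in that menu is better for her reported valuation. Her menu does not depend on her report, and therefore the mechanism is strategyproof.

For the guarantee, apply Lemma~\ref{lem:base} with $d=\gamma$ to the empty plan on every $\kappa_j$-fiber. For some gates, this global plan has value at least $c\gamma=\delta_n$.
\end{proof}

\section{Optimal plans at the margin} \label{sec:margin}

Given an optimal global plan and a fiber $\varphi$ with a positive budget, let $D(\varphi) \ge 0$ be the left derivative of $U_\varphi$ at that budget. This is the marginal value of budget in $\varphi$. We bound it using two statistics of a valuation $v$, each defined for every column $k \ge 1$.

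For a $1$-fiber $\varphi$, let
\[ h_k(\varphi) = \max\bigl\{\E[sv] : 0 \le s \le 1,\ \E_k s \le 2/\Gamma \bigr\}. \]
This is non-increasing in $k$, and $\frac{2}{\Gamma}v(\varphi) \le h_k(\varphi) \le v(\varphi)$. We say that $\varphi$ is \emph{$k$-exposed} if, within its $k$-cell in the $2$-fiber containing it, the children $\psi$ with $h_k(\psi) \ge h_k(\varphi)/2$ have conditional measure at most $2\gamma$. This requires $h_k(\varphi)>0$, and it requires $k$ to be less than the depth of $v$.

For an $i$-fiber $\Phi$ with $i \ge 3$, let
\[ e_k(\Phi) = \min \E[\,v \mid Y\,], \]
where $Y$ ranges over the simple sets of children that have measure $\theta_i$ and depend only on $\xi_{i,k}$. If $v$ is $k$-flat, then $e_k(\Phi)=v(\Phi)$.

\begin{lemma} \label{lem:margin}
Consider an optimal global plan of an agent with valuation $v$. Let $\varphi$ be a child of an $i$-fiber $\Phi$, $i \ge 2$, with $b(\varphi)>0$. Then:
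\begin{enumerate}[label=(\alph*)]
\item $D(\varphi) \ge \theta_i\,\omega(\varphi)\,D(\Phi)$;
\item if $i \ge 3$, then $D(\varphi) \ge \theta_i\,\omega(\varphi)\,c\,e_\kappa(\Phi)$;
\item if $i=2$ and $\varphi$ is not $\kappa$-exposed, then $D(\varphi) \ge h_\kappa(\varphi)/(2\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The budget $u$ of $\Phi$ is positive by Lemma~\ref{lem:budget}. On a small box $B$ around $\varphi$, move a small amount $t$ from $b$ to $f$, and put $\epsilon=t\,\Prb(B)$. This loses value $\epsilon D(\varphi)$ and raises $\E[\omega f]$ by $\epsilon\omega(\varphi)$. Raising $f$ only relaxes the right-hand sides of \eqref{eq:budget} and \eqref{eq:open}. We use the resulting slack in three ways, and in each case the claim follows from optimality.

(a) The new plan is feasible with budget $u-\theta_i\epsilon\omega(\varphi)$.

(b) By Lemma~\ref{lem:budget}, the values of $\xi_{i,\kappa}$ outside $G_i \cup O$ have measure at least $\theta_i$. So they contain an interval on which $\E[v \mid \xi_{i,\kappa}] \ge e_\kappa(\Phi)$. Open a subinterval of length $\theta_i\epsilon\omega(\varphi)/\gamma$. Each new child $\psi$ has budget $\gamma$ and a free choice of gates, so it yields at least $c\gamma\,v(\psi)$. The gain is at least $\theta_i\epsilon\omega(\varphi)\,c\,e_\kappa(\Phi)$.

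(c) By Lemma~\ref{lem:budget}, every $\kappa$-cell meeting $B$ contains children $\psi \notin G_2 \cup O$ with $h_\kappa(\psi) \ge h_\kappa(\varphi)/2$. Open a set of these of conditional measure $\theta_2 t\,\Prb_\kappa(B)$. If $s$ attains $h_\kappa(\psi)$, then $\E_\kappa[s/L] \le c$. So $s/L$, with $x=1/(2\Gamma)$, is a plan with budget $1$ on $\psi$. The gain is at least $\theta_2\epsilon\,h_\kappa(\varphi)/(2L) = \epsilon\,h_\kappa(\varphi)/(2\Gamma)$.
\end{proof}

Next we show that an agent other than the leader abandons any child for which the sale operator pays enough.

\begin{lemma} \label{lem:sell}
Consider a tidy optimal global plan of an agent who is not the leader, and let $w$ be her valuation. If a child $\varphi$ of an $i$-fiber, $i \ge 2$, has $b(\varphi)>0$, then $\Pi^*w(\varphi) \le L\,w(\varphi)$.
\end{lemma}

\begin{proof}
Since $w$ is $\kappa$-flat, a plan with budget $u$ on a $1$-fiber $\psi$ has value at most $x\,w(\psi) \le u\,w(\psi)/\Gamma$. By Lemma~\ref{lem:budget} and induction, on a fiber $\psi$ of any level the value is at most
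\[ \frac{u\,w(\psi)}{\Gamma}\prod_{l \ge 2}(1-3\theta_l)^{-1} \le \frac{2u\,w(\psi)}{\Gamma} = Lc\,u\,w(\psi). \]
On a small box $B$ around $\varphi$, switch to the empty plan and move all of $b$ to $f$. With $g=b\one_B$, the loss is at most $Lc\,\E[gw]$.

By \eqref{eq:budget}, the children in $G_i$ can now be given an extra budget $\Pi g/\beta_i$. Spend it as in Lemma~\ref{lem:base}. The new fill is constant on the $\kappa$-cells of each $1$-fiber, so by Lemma~\ref{lem:budget} it is at most $2/\Gamma \le 1$. As $w$ and $\Pi g$ are $\kappa$-flat, the gain is $c\,\E[w\,\Pi g] = c\,\E[g\,\Pi^*w]$. The gain cannot exceed the loss.
\end{proof}

We now look inside a single $1$-fiber. The next lemma bounds the cake that an agent finds a better bargain than a point she buys. The one after it shows that two agents with such bounds do not buy the same point.

\begin{lemma} \label{lem:top}
Let $(s,x)$ be an optimal plan with budget at most $2$ on a $1$-fiber $\varphi$, for a valuation $v$. Let $z$ be a point with $s(z), v(z), P(z)>0$, and put $\mu=P(z)/v(z)$.
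\begin{enumerate}[label=(\roman*)]
\item If $s<1$ everywhere, then $\E[\mu v\,\one_{\{\mu v>P\}}]<\frac12$.
\item Suppose that $s$ minimizes $\E[(s-\frac12)^+]$ among optimal plans, that $s(z)>\frac12$, and that $D(\varphi) \ge h_\kappa(\varphi)/(2\Gamma)$. Then $\E[\mu v\,\one_{\{\mu v \ge P\}}]<\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the set in question. Then $\E[\mu v\one_T] = \E[P\one_T]+\E[(\mu v-P)^+]$, and we bound the two terms in turn. Note that $0<x \le 2/\Gamma$, and that removing fill of total price $\epsilon$ near $z$ loses value $\epsilon/\mu$.

Call a $\kappa$-cell \emph{full} if $\E_\kappa s=x$ on it. Since $P$ is constant on cells and $\E[sP] \le x/10$, the full cells have total price at most $\frac1{10}$. Suppose that $y \in T$ lies in a cell that is not full, with $P(y)>0$ and $s(y)<\frac12$. Move a little fill from near $z$ to near $y$, keeping $\E[sP]$ fixed. If $\mu v(y)>P(y)$, this raises the value. Otherwise we are in case (ii), and it preserves the value and lowers $\E[(s-\frac12)^+]$. Both are impossible, so
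\[ \E[P\one_T] \le \tfrac1{10}+2\,\E[sP] < \tfrac15 . \]

Every cell has points with $s<1$. On each cell, let $g$ be the largest value of $(\mu v-P)^+$ at these points. Raise $x$ by a small $\epsilon$. In each cell with $g>0$, raise $\E_\kappa s$ by $\epsilon$, using points where $g$ is attained. If this adds price $M$, remove fill of price $M+\epsilon/10$ near $z$. Then \eqref{eq:one} still holds, and the value changes by $\epsilon(\E g-\frac1{10})/\mu$. Hence $\E g \le \frac1{10}$, and
\[ \E[(\mu v-P)^+] \le \tfrac1{10}+\mu\,\E[v\one_{\{s=1\}}]. \]

In case (i) the last term is zero. In case (ii) it is at most $\mu\E[sv] \le \mu h_\kappa(\varphi) \le 2\Gamma\mu D(\varphi)$. Removing fill of price $\epsilon$ near $z$ frees a budget of $10\Gamma\epsilon$, so $10\Gamma D(\varphi) \le 1/\mu$. The last term is therefore at most $\frac15$, and the total is less than $\frac12$.
\end{proof}

\begin{lemma} \label{lem:market}
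Suppose that agents $1$ and $2$ both have a positive value for a $1$-fiber. For $j=1,2$, let $\mu_j>0$ and $T_j=\{\mu_jv_j>P_j\}$, and suppose that $\E[\mu_jv_j\one_{T_j}]<\frac12$. Then no point $z \in T_1$ has $\mu_2v_2(z) \ge P_2(z)$.
\end{lemma}

\begin{proof}
Ignore the agents with no value for the fiber. Write $P_1=\max_{j \ne 1}\lambda_jv_j$ and $P_2=\max_{j \ne 2}\lambda_j'v_j$ as in Section~\ref{sec:prices}, and call these the first and the second market. Put $\lambda_1=\mu_1$, $\lambda_2'=\mu_2$, and $t_j=\lambda_j'/\lambda_j$.

If such a point $z$ exists, then $\lambda_1v_1(z)>\lambda_2v_2(z)$ and $\lambda_2'v_2(z) \ge \lambda_1'v_1(z)>0$. Hence $t_1<t_2$, and this is all we will use about $z$. Exchanging the roles of the two agents inverts every $t_j$ and preserves this inequality, so we may assume that $t_1 \le 1$.

Let $J=\{j : t_j \le t_1\}$, which contains $1$ but not $2$. Let $Y$ be the set of points on which members of $J$ spend in the second market. Then $\E[P_2\one_Y] \ge |J|$. At each point of $Y$ there is a $j \in J$ with
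\[ 0<P_2=\lambda_j'v_j \le \lambda_jv_j \le \max\{P_1,\mu_1v_1\}. \]
So $P_2 \le \mu_1v_1$ on $Y \cap T_1$, and $P_2<\mu_2v_2$ on $T_2$. Together these two sets contribute less than $1$ to $\E[P_2\one_Y]$.

At any other point of $Y$ we have $P_2 \le \lambda_jv_j \le P_1$, and $\lambda_j'v_j \ge \lambda_{j'}'v_{j'}$ for every agent $j'$. If $j' \notin J$, then $t_{j'}>t_j$, and so $\lambda_{j'}v_{j'}<\lambda_jv_j \le P_1$. Thus, in the first market, these points are bought entirely by $J \setminus \{1\}$, and they contribute at most $|J|-1$. This gives $\E[P_2\one_Y]<|J|$, a contradiction.
\end{proof}

\begin{proposition} \label{prop:local}
Let agent $1$ be the leader, and put $k=\kappa_1$. Suppose that tidy optimal global plans have $s_1(z)>\frac12$ and $s_2(z)>0$ at a point $z$ of a $1$-fiber $\varphi$. Then, for the leader's valuation and plan, $\varphi$ is $k$-exposed and $D(\varphi) \le v_1(\varphi)/(2\Gamma)$.
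\end{proposition}

\begin{proof}
By tidiness, $v_1(z)$ and $v_2(z)$ are positive. Hence so are $P_2(z)$ and $P_1(z)$. Put $\mu_j=P_j(z)/v_j(z)$.

Suppose that $D(\varphi) \ge h_k(\varphi)/(2\Gamma)$. Then Lemma~\ref{lem:top}(ii) applies to agent $1$, and Lemma~\ref{lem:top}(i) applies to agent $2$. Increase $\mu_1$ very slightly. Since the functions are simple, the new set $T_1$ lies inside the old set $\{\mu_1v_1 \ge P_1\}$, and it contains $z$. This contradicts Lemma~\ref{lem:market}.

So $D(\varphi)<h_k(\varphi)/(2\Gamma) \le v_1(\varphi)/(2\Gamma)$, and $\varphi$ is $k$-exposed by Lemma~\ref{lem:margin}(c).
\end{proof}

\section{Paying the other agents to leave} \label{sec:sale}

We now construct the sale operators from the rival's valuation $v$. Throughout this section, $h_k$, $e_k$ and exposure refer to $v$, and $\kappa$ is the depth of $v$. The difficulty is that the column $k$ in Proposition~\ref{prop:local} may depend on agent $2$'s own report. So her operators must work for all $k$ at once, while satisfying $\Pi 1 \le \theta_i$.

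We begin with level $2$. Most exposed children can be paid for within their own cells. The remaining ones carry so little of $v$ that the whole fiber can pay for them at a high rate.

\begin{proposition} \label{prop:two}
Let $\Phi$ be a $2$-fiber and let $\cK$ be a set of at most $N_3+1$ columns. There is a sale operator on $\Phi$ with the following property. For any $k$, any $k$-flat valuation $w$, and any $k$-exposed child $\varphi$ with $w(\varphi)>0$ and $\Pi^*w(\varphi) \le Lw(\varphi)$, we have
\[ k \notin \cK \qquad \text{and} \qquad \frac{v(\varphi)}{w(\varphi)} \le 2^{19}L^2\Gamma\gamma\,\frac{v(\Phi)}{w(\Phi)} . \]
\end{proposition}

\begin{proof}
Let $X_l$ be the set of $l$-exposed children, which is empty for $l \ge \kappa$. By considering the exposed child with the least $h_l$ in each $l$-cell, we see that $\Prb_l(X_l) \le 2\gamma$.

If $\varphi$ is exposed for some column, let $l(\varphi)$ be the last such column. Let $\lambda(\varphi)$ be the integer power of $2$ with $\lambda(\varphi) \le h_{l(\varphi)}(\varphi)<2\lambda(\varphi)$. For each integer power $\lambda$ of $2$, define
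\[ M_\lambda f=\sum_l \E_l\bigl[f\,\one_{\{l(\cdot)=l,\ \lambda(\cdot)=\lambda\}}\bigr], \qquad B_\lambda=\Bigl\{\sum_{\lambda' \ge \lambda}M_{\lambda'}1>\frac{1}{2^9L}\Bigr\}. \]
Since $\lambda(\varphi) \le v(\varphi)$, the sum defining $B_\lambda$ has mean at most $\Prb(v \ge \lambda)$. So by Markov's inequality,
\begin{equation} \label{eq:markov}
\Prb(B_\lambda) \le 2^9L\,\Prb(v \ge \lambda).
\end{equation}
Let $R_\lambda$ be the set of children $\varphi$ with $\lambda(\varphi)=\lambda$ for which $B_\lambda$ covers more than half of their $l(\varphi)$-cell. Let $R=\bigcup_\lambda R_\lambda$.

We claim that $R$ carries little of $v$. Fix $\lambda$, and let $H_l=\{h_l \ge \lambda\}$. These sets decrease with $l$. For each child, let $\tau$ be the first $l$ at which both $\Prb_l(H_l) \le 2\gamma$ and $\Prb_l(B_\lambda)>\frac12$, if there is one. The event $\tau=l$ is a union of $l$-cells. A child $\varphi \in R_\lambda$ meets both conditions at $l(\varphi)$, because it is exposed there and $\lambda>h_{l(\varphi)}(\varphi)/2$. So it has $\tau \le l(\varphi)$, and it lies in $H_{l(\varphi)} \subseteq H_\tau$. Therefore
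\[ \Prb(R_\lambda) \le \sum_l \Prb(\{\tau=l\} \cap H_l) \le 2\gamma\sum_l\Prb(\tau=l) \le 4\gamma\,\Prb(B_\lambda). \]
On $R_\lambda$ we have $v \le \frac{\Gamma}{2}h_{l(\varphi)}<\Gamma\lambda$. Using \eqref{eq:markov} and $\sum_\lambda\lambda\,\Prb(v \ge \lambda) \le 2v(\Phi)$, we get
\begin{equation} \label{eq:R}
\E[v\one_R] \le 2^{12}L\Gamma\gamma\,v(\Phi).
\end{equation}

Now define
\[ \Pi f = 4L\sum_\lambda (1-\one_{B_\lambda})\,M_\lambda f \;+\; 2^{-7}\,\frac{\E[fv\one_R]}{\E[v\one_R]} \;+\; 2L\sum_{l \in \cK}\E_l[f\one_{X_l}], \]
omitting the middle term if $R$ is empty. The coefficients are $\kappa$-flat, and only columns $l<\kappa$ contribute. For $f=1$, the first term is at most $2^{-7}$ by the definition of $B_\lambda$. The second is at most $2^{-7}$, and the third is at most $4L\gamma(N_3+1) \le 2^{-6}$. So $\Pi1 \le \theta_2$.

Finally, let $k$, $w$ and $\varphi$ be as in the statement. If $k \in \cK$, the third term gives $\Pi^*w(\varphi) \ge 2Lw(\varphi)$, which is excluded. Since $l(\varphi) \ge k$, the function $w$ is constant on the $l(\varphi)$-cell of $\varphi$. So if $\varphi \notin R$, the first term gives $\Pi^*w(\varphi) \ge 2Lw(\varphi)$ as well. Hence $\varphi \in R$, and the middle term gives $2^{-7}v(\varphi)w(\Phi)/\E[v\one_R] \le Lw(\varphi)$. The result follows from \eqref{eq:R}.
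\end{proof}

At the higher levels we use the independence of the columns. If $e_l$ is small for many columns $l$, then most children lie in a set on which $v$ is small.

\begin{proposition} \label{prop:high}
Let $\Phi$ be an $i$-fiber with $i \ge 3$, and write $e_l=e_l(\Phi)$. We can assign to each child $\varphi$ a set $\cE(\varphi)$ of at most $N_i$ columns so that the following holds. For any set $\cK$ of at most $N_{i+1}+1$ columns, put
\[ \cT=\bigl\{v(\Phi),\ v(\Phi)/C_i^2\bigr\} \cup \{2e_l : l \in \cK\}. \]
Then there is a sale operator on $\Phi$ with the following property. Let $w$ be a $k$-flat valuation, and let $\varphi$ be a child with $v(\varphi),w(\varphi)>0$, $k \notin \cE(\varphi)$, and $\Pi^*w(\varphi) \le Lw(\varphi)$. Then $e_k>0$, and
\begin{equation} \label{eq:stay}
\frac{v(\varphi)}{w(\varphi)} \le \frac{L}{\eta_i}\cdot\frac{t}{w(\Phi)} \qquad \text{for every } t \in \cT \text{ with } t \ge \min\{2e_k,\,v(\Phi)\}.
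\end{equation}
\end{proposition}

\begin{proof}
Write $\theta=\theta_i$ and $N=N_i$. Children with $v(\varphi)=0$ get $\cE(\varphi)=\emptyset$. If $v(\Phi)=0$, take $\Pi=0$. So assume that $v(\Phi)>0$. For each $l<\kappa$, let $Y_l$ be a set attaining $e_l$, chosen by a fixed rule.

Call the numbers $v(\Phi)/2, v(\Phi)/4, \dots$ \emph{scales}. For a scale $\lambda$, the columns $l$ with $e_l \le \lambda$ are all less than $\kappa$. Let $\cN(\lambda)$ consist of the $N$ largest of them, or of all of them if there are fewer. Let $Z(\lambda)$ be the union of the sets $Y_l$ with $l \in \cN(\lambda')$ for some scale $\lambda' \le \lambda$. Then
\begin{equation} \label{eq:Z}
\E[v\one_{Z(\lambda)}] \le \sum_{\lambda' \le \lambda}N\theta\lambda' \le N\lambda .
\end{equation}
For all small $\lambda$, only columns with $e_l=0$ are involved, so $v$ vanishes on $Z(\lambda)$. Hence a child with $v(\varphi)>0$ has a largest scale $\lambda(\varphi)$ for which $\varphi \notin Z(\lambda(\varphi))$. We put $\cE(\varphi)=\cN(\lambda(\varphi))$.

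Let $W_t$ be the set of these children with $2\lambda(\varphi) \le t$. Let $X_l$ be the set of those with $|\cE(\varphi)|=N$ and $\min\cE(\varphi)=l$. Define
\[ \Pi f=\frac{2L}{\theta}\sum_{l<\kappa} \one_{Y_l}\,\E_l[f\one_{X_l}] \;+\; \eta_i\sum_{t \in \cT,\ t>0}\frac{\E[fv\one_{W_t}]}{t}. \]
The coefficients are $\kappa$-flat. We check that, for $f=1$, each of the two terms is at most $\theta/2$.

For the first term, we claim that at any child $\psi$ at most one $l$ contributes. Suppose that $l<l'$ both do. Then $\psi \in Y_l$, there is some $\varphi \in X_l$, and there is some $\varphi' \in X_{l'}$ in the $l'$-cell of $\psi$. Since $\varphi'$ agrees with $\psi$ in column $l$, we have $\varphi' \in Y_l$. On the other hand, among the scales with $|\cN(\lambda)|=N$, the number $\min\cN(\lambda)$ is non-decreasing in $\lambda$. So $\lambda(\varphi)<\lambda(\varphi')$, and hence $Y_l \subseteq Z(\lambda(\varphi'))$. This contradicts $\varphi' \notin Z(\lambda(\varphi'))$.

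Moreover, take $\varphi \in X_l$ with the least $\lambda(\varphi)$. Every member of $X_l$ avoids the $N$ sets $Y_{l'}$ with $l' \in \cE(\varphi)$. These sets depend on distinct columns $l' \ge l$, so $\Prb_l(X_l) \le (1-\theta)^N \le \exp(-L/\theta) \le 2\theta^2/L^2$. The first term is therefore at most $4\theta/L \le \theta/2$.

For the second term, we have $\E[v\one_{W_t}] \le Nt$. This is clear if $t \ge v(\Phi)$. Otherwise $W_t \subseteq Z(\lambda)$ for the largest scale $\lambda \le t$, and \eqref{eq:Z} applies. Since $|\cT| \le 4N+3 \le 5N$, the second term is at most $5N^2\eta_i=\theta/2$.

Now let $k$, $w$ and $\varphi$ be as in the statement. Suppose that $e_k \le \lambda(\varphi)$. Since $k \notin \cE(\varphi)$, we must have $\varphi \in X_l$ for some $l>k$. Then $w$ is constant on $l$-cells, and the first term gives $\Pi^*w(\varphi) \ge \frac{2L}{\theta}\E_l[w\one_{Y_l}]=2Lw(\varphi)$, which is excluded. So $e_k>\lambda(\varphi)>0$, and $2\lambda(\varphi) \le \min\{2e_k,v(\Phi)\}$. Thus $\varphi \in W_t$ for every $t$ in \eqref{eq:stay}, and the second term gives $\eta_iv(\varphi)w(\Phi)/t \le Lw(\varphi)$.
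\end{proof}

We can now complete the description of the menus. For an $i$-fiber $\Phi$ with $i \ge 2$, let $\cE(\Phi)$ be the set that Proposition~\ref{prop:high} assigns to it as a child of an $(i+1)$-fiber, and put
\[ \cK(\Phi)=\cE(\Phi) \cup \{i\}. \]
The sale operator on $\Phi$ is the one given by Proposition~\ref{prop:two} or~\ref{prop:high} with $\cK=\cK(\Phi)$. In words, the few columns that one level cannot handle are handled individually by the level below it, and level $i$ also handles column $i$.

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Let agent $1$ be the leader. The fills of the others add up to at most $2n/\Gamma \le \frac12$. So it suffices to show that they vanish wherever $s_1>\frac12$. Suppose instead that, say, $s_1(z)>\frac12$ and $s_2(z)>0$.

Put $v=v_1$, $w=v_2$ and $k=\kappa_1$. Then $w$ is $k$-flat, $2 \le k \le \kappa_2$, and agent $2$'s sale operators are built from $v$. Let $\varphi_1 \subset \dots \subset \varphi_k$ be the fibers containing $z$. Both agents have a positive budget in each of them by Lemma~\ref{lem:budget}, and a positive value for each of them by tidiness. By Lemma~\ref{lem:sell}, agent $2$'s operators satisfy $\Pi^*w(\varphi_i) \le Lw(\varphi_i)$ for all $i<k$.

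With $D$ referring to the leader's plan, define
\[ r_i=\frac{v(\varphi_i)}{w(\varphi_i)}, \qquad d_i=\frac{D(\varphi_i)}{w(\varphi_i)} . \]
The leader's weights satisfy $\omega(\varphi_{i-1}) \ge w(\varphi_{i-1})/(n\,w(\varphi_i))$. So Lemma~\ref{lem:margin} gives
\begin{equation} \label{eq:chain}
d_i \le \frac{n}{\theta_i}\,d_{i-1} \quad (i \ge 2), \qquad \frac{e_k(\varphi_i)}{w(\varphi_i)} \le \frac{n}{c\,\theta_i}\,d_{i-1} \quad (i \ge 3).
\end{equation}
We show by induction that, for $i=2,\dots,k$,
\begin{equation} \label{eq:ind}
k \notin \cK(\varphi_i) \qquad \text{and} \qquad d_i \le C_{i+1}^{-3}\,r_i .
\end{equation}
This is a contradiction, because $k \in \cK(\varphi_k)$.

\textbf{The case $i=2$.} By Proposition~\ref{prop:local}, $\varphi_1$ is $k$-exposed and $d_1 \le r_1/(2\Gamma)$. By Proposition~\ref{prop:two}, $k \notin \cK(\varphi_2)$ and $r_1 \le 2^{19}L^2\Gamma\gamma\,r_2$. Hence, by \eqref{eq:chain},
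\[ d_2 \le 32n\,d_1 \le 2^{23}nL^2\gamma\,r_2=C_3^{-3}\,r_2 . \]

\textbf{The case $i \ge 3$.} Write $e=e_k(\varphi_i)$. By the induction hypothesis $k \notin \cE(\varphi_{i-1})$, so Proposition~\ref{prop:high} applies to the child $\varphi_{i-1}$ of $\varphi_i$. In particular, $e>0$. For any $t$ allowed in \eqref{eq:stay}, we combine \eqref{eq:chain}, the induction hypothesis and \eqref{eq:stay} to get
\begin{equation} \label{eq:key}
2e \;\le\; \frac{2n}{c\,\theta_i}\,C_i^{-3}\,r_{i-1}\,w(\varphi_i) \;\le\; \frac{2nL}{c\,\theta_i\eta_i}\,C_i^{-3}\,t \;=\; \frac{t}{C_i^2}.
\end{equation}
If $k \in \cK(\varphi_i)$, then $t=2e$ is allowed, and \eqref{eq:key} is false for it. So $k \notin \cK(\varphi_i)$.

Next, $t=v(\varphi_i)$ is always allowed, and it gives $2e \le v(\varphi_i)/C_i^2$. This means that $t=v(\varphi_i)/C_i^2$ is allowed too. So \eqref{eq:stay} gives $r_{i-1} \le \frac{L}{\eta_i}C_i^{-2}r_i$, and
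\[ d_i \;\le\; \frac{n}{\theta_i}\,C_i^{-3}\,r_{i-1} \;\le\; \frac{nL}{\theta_i\eta_i}\,C_i^{-5}\,r_i \;\le\; C_i^{-4}\,r_i \;\le\; C_{i+1}^{-3}\,r_i . \]
The last step uses $C_{i+1}=64C_i$ and $C_i \ge 2^{18}$. This proves \eqref{eq:ind}, and with it Proposition~\ref{prop:fit} and Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}

The results of \citet{ml17} and \citet{bst23} left open whether deterministic strategyproofness rules out every fixed positive guarantee. We showed (in Theorem~\ref{thm:main}) that it does not, when cake may be discarded and the valuations are piecewise constant over a countable field. Our mechanism discards most of the cake, its guarantee is tiny, and we make no claim about its running time or the number of intervals it produces. It shows that a guarantee exists, and leaves its best value open. In particular, is there an absolute constant $\alpha>0$ such that $\alpha/n$ can be guaranteed for all $n$? And can a fixed positive guarantee be combined with envy-freeness?

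The countability of $\F$ is used only in Lemma~\ref{lem:iso}, to give every valuation a finite depth. It costs nothing when reports are finite strings: the countably many reals that such strings can describe generate a countable field. It also covers the kind of argument behind the known impossibility results, in which each new profile is built from earlier outputs and a few fixed constants. Still, we do not know whether a single mechanism can handle all real breakpoints at once.

\end{document}
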